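# Extrapolated Gradient Tracking for Optimal Equilibrium Seeking: Last-Iterate and Geometric Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone game can have many Nash equilibria, and a network of agents may need the one of least social cost. Qiu, Yousefian, and Zhang showed that iteratively regularized gradient tracking finds this equilibrium over directed networks. Their theorem gives consensus errors that decay more slowly than $1/k$, and no rate for reaching the equilibrium. We propose an extrapolated method with one evaluation of each local mapping and $O(\ln k)$ communication rounds at iteration $k$. Under the same assumptions, and also with convex constraints, every agent converges to the optimal equilibrium, its last iterate has residual $O(1/k)$, and the consensus errors are $O(k^{-p})$ for any prescribed $p\ge2$. If the game is piecewise affine with polyhedral constraints, the same method with the same parameters converges geometrically to the optimal equilibrium. This holds for every smooth strongly convex social cost, without weak sharpness or strict complementarity. A two-dimensional example shows that the earlier method does not attain such a rate.

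## I. Introduction

The equilibria of a noncooperative game can differ widely in social cost, so finding an arbitrary one is often not enough. Under standard convexity assumptions they form the solution set of a variational inequality (VI) [2],
$$\mathrm{SOL}(X,F)=\{x\in X:\langle F(x),x'-x\rangle\ge0\ \text{ for all }x'\in X\}.$$
When agent $i$ of a network knows only a cost $f_i$ and a mapping $F_i$, selecting the best equilibrium means solving
$$\min_x\ f(x):=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in X^*:=\mathrm{SOL}(X,F),\qquad F:=\sum_{i=1}^mF_i. \tag{1}$$

Qiu, Yousefian, and Zhang [1] treat (1) with $X=\mathbb R^n$, monotone $F$, and strongly convex $f$. Their IR-Push-Pull method tracks $F+\lambda_k\nabla f$, with stepsizes of order $k^{-a_0}$ and $\lambda_k$ of order $k^{-b_0}$. Here $0<b_0<a_0$, $a_0+b_0<1$, and $2a_0+3b_0<2$. Their Theorem 1 bounds the consensus errors by $O(k^{-(1-a_0-b_0)})$. It also states, without a rate, that the network average converges to the solution $x^*$.

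We ask the following question: *Can one gradient tracking method have a last-iterate rate on every monotone instance of (1), and converge geometrically to $x^*$ when the game is piecewise affine?* There are two obstacles. (i) Regularization creates a bias of order $\lambda_k$, yet $\lambda_k$ must decay slowly for the right equilibrium to be selected. (ii) Only the sums $F$ and $\nabla f$ are monotone, so monotonicity does not control the errors caused by disagreement among agents.

### A. Related work

For the centralized problem, rates for iterative regularization were obtained in [3]–[5]. With strongly convex $f$, Samadi and Yousefian [4] bound the suboptimality and dual gap of an averaged iterate by $O(1/k)$, up to logarithms. They obtain a geometric rate when the VI is weakly sharp of order one and the regularization parameter is below a problem-dependent threshold. Accelerated diagonal methods [6], [7] have last-iterate residual $O(k^{-\delta})$ for $\delta<1$, and $O(\sqrt{\ln k}/k)$ in the limiting case, under a summability condition on the lower level. They allow merely convex or monotone upper levels, which we do not.

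Over networks, asymptotically convergent selection methods appear in [1], [8]. The work [9] proves an $O(1/k)$ rate for strongly monotone games whose lower level is a constraint penalty. Accelerated distributed methods for monotone inclusions without a selection criterion are studied in [10].

We build on several known ideas:

- Anchoring and its potential functions come from [11]–[13], and the reflected evaluation point from [14], [15].
- Malitsky [16] showed that, for linear constraints, the primal-dual hybrid gradient method is a diagonal penalty method acting on a running average. This is the closest precedent for the relation between our sequences $x_k$ and $w_k$.
- Our local descent inequality is related to the dual Fejér property in [17], and we use the polyhedral error bounds of [18], [19].
- Communication combines Push-Pull [20], higher-order dynamic consensus [21], and logarithmically many mixing rounds [22].

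### B. Research gap and contributions

We know of no published last-iterate $O(1/k)$ residual bound for (1) over directed networks. Even for $m=1$, we know of no published gradient-type method with a geometric rate on general monotone affine VIs when $f$ is only smooth and strongly convex. Our contributions are the following.

**(i)** Theorem 1 works under the problem and network assumptions of [1, Theorem 1], and allows any closed convex $X$. It gives consensus errors $O(k^{-p})$, residual $O(1/k)$, and convergence of every agent to $x^*$. Under a Hölder error bound it also gives a rate for the distance to $x^*$.

**(ii)** Theorem 2 shows that the same method converges geometrically to $x^*$ when $X$ is polyhedral and the $F_i$ are piecewise affine. The parameters do not depend on any error-bound constant. The rate persists if the number of communication rounds per iteration is capped at a sufficiently large constant.

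**Outline of the paper.** Section II presents the method and treats monotone games. Section III treats piecewise affine games. Section IV gives the separating example, and Section V concludes.

**Notation.** Vector norms are Euclidean. We write $\Pi_X$ for the projection onto $X$ and $N_X$ for its normal cone. The residual at $x\in X$ is $\mathrm{res}(x):=\mathrm{dist}(0,F(x)+N_X(x))$, which equals $\|F(x)\|$ when $X=\mathbb R^n$. A bold symbol $\mathbf a$ stacks the agents' variables $a_i$ as rows, and
$$\|\mathbf a\|:=\max_i\|a_i\|,\qquad \mathrm{sp}(\mathbf a):=\max_{i,j}\|a_i-a_j\|,\qquad \Delta^2\mathbf a_k:=\mathbf a_k-2\mathbf a_{k-1}+\mathbf a_{k-2}.$$
The letter $c$ denotes a constant that may change between lines. It depends only on the problem, the network, and the fixed parameters. It does not depend on $k$, the agent, the initial points, or the numbers $N_k$ of mixing rounds. Constants written $c'$ or hidden in $O(\cdot)$ may also depend on the run.

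## II. Monotone setting over directed networks

**Assumption 1.** (a) $f$ is $\mu_f$-strongly convex, and each $\nabla f_i$ is $L_f$-Lipschitz on $\mathbb R^n$. (b) $X$ is closed, convex, and known to all agents. (c) $F$ is monotone on $X$, and each $F_i$ is $L_F$-Lipschitz on $\mathbb R^n$. (d) $X^*\neq\emptyset$.

Then $X^*$ is closed and convex [2, Theorem 2.3.5], so (1) has a unique solution $x^*$.

**Assumption 2.** The matrices $\mathbf R,\mathbf C\in\mathbb R^{m\times m}$ are nonnegative with positive diagonals, $\mathbf R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The digraphs of $\mathbf R$ and $\mathbf C^\top$ contain spanning trees with a common root. Here the digraph of a matrix has an edge $j\to i$ when its $(i,j)$ entry is positive.

We use the following consequences, proved in [20]. There are probability vectors $u,v$ with $u^\top\mathbf R=u^\top$, $\mathbf Cv=v$, and $u^\top v>0$. The spectral radii of $\mathbf R-\mathbf 1u^\top$ and $\mathbf C-v\mathbf 1^\top$ are less than one. Fix $\rho\in(0,1)$ larger than both.

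---

**Algorithm 1 (Extrapolated IR-Push-Pull).**

**Input:** local stepsizes $\boldsymbol\gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_m)\ge0$, scalars $\lambda,\theta>0$, thresholds $r_k$, and integers $N_k\ge1$. Agent $i$ picks $x_{i,1}\in X$ and sets $w_{i,1}=\xi_{i,1}=x_{i,1}$. Set $\mathbf g_k=\mathbf y_k=\mathbf z_k=0$ for $k\le0$.

**For** $k=1,2,\dots$, with $\mathbf R_k=\mathbf R^{N_k}$ and $\mathbf C_k=\mathbf C^{N_k}$:

1. Agent $i$ votes $a_{i,k}=1$ if $\|w_{i,k}-x_{i,k}\|\le r_k$, and $a_{i,k}=2$ otherwise. Set $\boldsymbol\alpha_k=\mathbf R_k\mathbf a_k$ and $\tau_{i,k}=\alpha_{i,k}/(k+1)$.
2. $\xi_{i,k+1}=(1-\theta)\xi_{i,k}+\theta w_{i,k}$ and $\tilde x_{i,k}=(1-\tau_{i,k})x_{i,k}+\tau_{i,k}w_{i,k}$.
3. $g_{i,k}=(k+1)F_i(\tilde x_{i,k})+\lambda\nabla f_i(\xi_{i,k+1})$.
4. $\mathbf y_k=\mathbf C_k(2\mathbf y_{k-1}-\mathbf y_{k-2}+\Delta^2\mathbf g_k)$ and $\mathbf z_k=\mathbf R_k(2\mathbf z_{k-1}-\mathbf z_{k-2}+\boldsymbol\gamma\Delta^2\mathbf y_k)$.
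5. $q_{i,k}=(1-\tau_{i,k})x_{i,k}+\tau_{i,k}(\xi_{i,k+1}-z_{i,k})$, $\ \hat{\mathbf q}_k=\mathbf R_k\mathbf q_k$, and $x_{i,k+1}=\Pi_X(\hat q_{i,k})$.
6. $w_{i,k+1}=x_{i,k}+(x_{i,k+1}-x_{i,k})/\tau_{i,k}$.

---

An iteration costs each agent one evaluation of $F_i$, one of $\nabla f_i$, one projection, and $4N_k$ exchanges with its neighbors. No inner problem is solved. Note that $\alpha_{i,k}\in[1,2]$ and $\tau_{i,k}\in(0,1]$.

**Remark 1.** The vector $g_{i,k}/(k+1)$ is a regularized mapping with parameter $\lambda/(k+1)$. When all votes equal 1, step 6 reads $w_{i,k+1}=(k+1)x_{i,k+1}-kx_{i,k}$, which cancels any error of the form $Y/k$ in $x_{i,k}$. The gradient of $f_i$ is evaluated at an average of these extrapolated points, so the bias does not enter it. Votes equal to 2 supply the damping used in the global analysis.

### A. Preliminaries for the analysis of Algorithm 1

Let $\bar\gamma:=u^\top\boldsymbol\gamma v$ and $L:=\bar\gamma\lambda mL_f$.

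**Assumption 3 (Parameter rules).** We have
$$16\,\bar\gamma\, mL_F\le1,\qquad \bar\gamma\lambda\mu_f\ge2,\qquad 0<\theta\le\frac1{1+2L},$$
and $r_k=k^{-b}$ for some $b\in(0,1)$. For some $p\ge2$ and all large $k$, $N_k\ge p\ln(k+1)/\ln(1/\rho)$.

If $\rho$ is unknown, $N_k=\lceil\ln^2(k+1)\rceil$ meets the last condition for every $p$. Assumptions 1–3 are in force from now on.

**Definition 1.** Let $\hat F:=\bar\gamma F$, $A:=\hat F+N_X$, $\varphi:=\bar\gamma\lambda f$, and $s^*:=-\nabla\varphi(x^*)$. Let $h:=\varphi-\frac12\|\cdot\|^2$ and $D(x,\xi):=h(x)-h(\xi)-\langle\nabla h(\xi),x-\xi\rangle$.

Thus $\hat F$ is $\frac1{16}$-Lipschitz, and $A$ is monotone with closed graph and zero set $X^*$. The function $\varphi$ is 2-strongly convex and $h$ is 1-strongly convex. Both are $L$-smooth, and $L\ge2$.

By the choice of $\rho$, there is a constant $c_0$ such that $\delta_k:=c_0\rho^{N_k}$ satisfies, for all $\mathbf a$,
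$$\|(\mathbf R_k-\mathbf 1u^\top)\mathbf a\|\le\delta_k\|\mathbf a\|,\quad \|(\mathbf C_k-v\mathbf 1^\top)\mathbf a\|\le\delta_k\|\mathbf a\|,\quad \mathrm{sp}(\mathbf R_k\mathbf a)\le\delta_k\,\mathrm{sp}(\mathbf a). \tag{2}$$
Define the tracking error $T_k$, the total disagreement $E_k$, and the term $B_k$ that drives them:
$$\begin{aligned}
T_k&:=\|\mathbf y_k-v\mathbf 1^\top\mathbf y_k\|+\|\mathbf z_k-\mathbf 1u^\top\mathbf z_k\|,\\
E_k&:=2k\,\mathrm{sp}(\mathbf x_k)+\mathrm{sp}(\mathbf w_k)+\mathrm{sp}(\boldsymbol\xi_k)+2T_{k-1}+T_{k-2},\\
B_k&:=\|\Delta^2\mathbf g_k\|+\mathrm{sp}(\mathbf a_k)\big(\|\mathbf x_k\|+\|\mathbf w_k\|+\|\mathbf w_{k+1}\|+\|\boldsymbol\xi_{k+1}\|+\|\mathbf g_k\|\big).
\end{aligned}$$
When one agent is fixed, we drop its index. The first lemma shows that each agent follows a perturbed centralized recursion.

**Lemma 1 (Network errors).** There is a constant $c_1\ge1$ such that, with $\varepsilon_k:=c_1(E_k+\delta_kB_k)$, the following hold for $k\ge1$.

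(i) $E_{k+1}\le(1-\theta)E_k+c\,\delta_k(E_k+B_k)$.

(ii) For each agent there is $s_{k+1}\in(k+1)A(x_{k+1})$ such that
$$\zeta_{k+1}:=w_{k+1}+\nabla h(\xi_{k+1})+s_{k+1}\quad\text{satisfies}\quad\|\zeta_{k+1}\|\le\tfrac18\|w_{k+1}-w_k\|+\varepsilon_k. \tag{3}$$

*Proof.* (i) Step 4 and induction give $\mathbf 1^\top\mathbf y_k=\mathbf 1^\top\mathbf g_k$ and $u^\top\mathbf z_k=u^\top\boldsymbol\gamma\mathbf y_k$. Let $\mathbf y_k^\perp$ and $\mathbf z_k^\perp$ be the two differences in $T_k$. Then
$$\begin{aligned}
\mathbf y^\perp_k&=(\mathbf C_k-v\mathbf 1^\top)(2\mathbf y^\perp_{k-1}-\mathbf y^\perp_{k-2}+\Delta^2\mathbf g_k),\\
\mathbf z^\perp_k&=(\mathbf R_k-\mathbf 1u^\top)(2\mathbf z^\perp_{k-1}-\mathbf z^\perp_{k-2}+\boldsymbol\gamma\Delta^2\mathbf y_k).
\end{aligned}$$
Using (2), $\delta_k\le c_0$, and $\mathbf y_k=v\mathbf 1^\top\mathbf g_k+\mathbf y_k^\perp$, we get
$$T_k\le c\,\delta_k(E_k+B_k),\qquad \Big\|z_{i,k}-\bar\gamma\sum_jg_{j,k}\Big\|\le c\,T_k. \tag{4}$$

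For any $\mathbf d$, rows $i$ and $j$ of the matrix with rows $(1-\tau_{i,k})x_{i,k}+\tau_{i,k}d_i$ differ by
$$(1-\tau_{i,k})(x_{i,k}-x_{j,k})+\tau_{i,k}(d_i-d_j)+(\tau_{i,k}-\tau_{j,k})(d_j-x_{j,k}).$$
Take $\mathbf d=\mathbf w_k$ and then $\mathbf d=\boldsymbol\xi_{k+1}-\mathbf z_k$. From (4) and $\mathrm{sp}(\boldsymbol\alpha_k)\le\delta_k\,\mathrm{sp}(\mathbf a_k)$,
$$(k+1)\big(\mathrm{sp}(\tilde{\mathbf x}_k)+\mathrm{sp}(\mathbf q_k)\big)\le c(E_k+\delta_kB_k). \tag{5}$$
Since $\Pi_X$ is nonexpansive, (2) and (5) give $(k+1)\,\mathrm{sp}(\mathbf x_{k+1})\le c\,\delta_k(E_k+B_k)$.

By step 6, $w_{i,k+1}-w_{j,k+1}$ equals
$$\frac{x_{i,k+1}-x_{j,k+1}}{\tau_{i,k}}-\Big(\frac1{\tau_{i,k}}-1\Big)(x_{i,k}-x_{j,k})+\Big(\frac{\alpha_{j,k}}{\alpha_{i,k}}-1\Big)(w_{j,k+1}-x_{j,k}).$$
Hence $\mathrm{sp}(\mathbf w_{k+1})\le(k+1)\,\mathrm{sp}(\mathbf x_{k+1})+k\,\mathrm{sp}(\mathbf x_k)+\delta_kB_k$. Together with step 2, these bounds give
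$$E_{k+1}\le k\,\mathrm{sp}(\mathbf x_k)+\theta\,\mathrm{sp}(\mathbf w_k)+(1-\theta)\,\mathrm{sp}(\boldsymbol\xi_k)+T_{k-1}+c\,\delta_k(E_k+B_k).$$
This proves (i), because $\theta\le\frac12$.

(ii) Since $\hat q_k-x_{k+1}\in N_X(x_{k+1})$, we may take $s_{k+1}:=(k+1)\hat F(x_{k+1})+(\hat q_k-x_{k+1})/\tau_k$. Steps 5 and 6 yield
$$\zeta_{k+1}=(k+1)\big(\hat F(x_{k+1})-\hat F(\tilde x_k)\big)+\big[(k+1)\hat F(\tilde x_k)+\nabla\varphi(\xi_{k+1})-z_k\big]+\frac{\hat q_k-q_k}{\tau_k}.$$
The first term has norm at most $\frac18\|w_{k+1}-w_k\|$, because $x_{k+1}-\tilde x_k=\tau_k(w_{k+1}-w_k)$. By (4), the second has norm at most $c\big((k+1)\,\mathrm{sp}(\tilde{\mathbf x}_k)+\mathrm{sp}(\boldsymbol\xi_{k+1})+T_k\big)$. The third has norm at most $(k+1)\,\mathrm{sp}(\mathbf q_k)$. Now apply (4) and (5). ∎

For a fixed agent and $k\ge2$, define the convex function
$$\Psi_k(x):=D(x,\xi_k)+\tfrac12\|x-w_k+\zeta_k\|^2+\tfrac12\|\zeta_k\|^2$$
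and the increment $\omega_k:=(\|w_{k+1}-w_k\|^2+\|\xi_{k+1}-\xi_k\|^2)^{1/2}$. By (3), $\nabla\Psi_k=\nabla\varphi+s_k$. Moreover,
$$\tfrac16Q\le\Psi_k(x)\le LQ,\qquad\text{where } Q=\|x-\xi_k\|^2+\|x-w_k\|^2+\|\zeta_k\|^2. \tag{6}$$

**Lemma 2 (One-step inequality).** For all $k\ge2$ and $x\in\mathbb R^n$,
$$\Psi_{k+1}(x)\le\Psi_k(x)+\langle s_{k+1}-s_k,\,x-w_{k+1}\rangle-\tfrac1{16}\omega_k^2+2\varepsilon_k^2, \tag{7}$$
$$\|w_{k+1}-\xi_{k+1}\|+\|\zeta_{k+1}\|\le c(\omega_k+\varepsilon_k). \tag{8}$$

*Proof.* Write $\Delta w=w_{k+1}-w_k$ and $\Delta\xi=\xi_{k+1}-\xi_k$. Step 2 gives $w_{k+1}-\xi_{k+1}=\Delta w+\frac{1-\theta}\theta\Delta\xi$. With (3), this proves (8).

The two sides of (7) have the same gradient, so it suffices to take $x=w_{k+1}$. We have
$$\begin{aligned}
\Psi_k(w_{k+1})&\ge D(w_{k+1},\xi_k)+\tfrac14\|\Delta w\|^2,\\
\Psi_{k+1}(w_{k+1})&=D(w_{k+1},\xi_{k+1})+\|\zeta_{k+1}\|^2\le D(w_{k+1},\xi_{k+1})+\tfrac1{32}\|\Delta w\|^2+2\varepsilon_k^2.
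\end{aligned}$$
Let $H=\nabla h(\xi_{k+1})-\nabla h(\xi_k)$. Cocoercivity gives $\langle H,\Delta\xi\rangle\ge\|H\|^2/L$, and $\frac{1-\theta}\theta\ge2L$. Therefore
$$\begin{aligned}
D(w_{k+1},\xi_k)-D(w_{k+1},\xi_{k+1})&=D(\xi_{k+1},\xi_k)+\langle H,w_{k+1}-\xi_{k+1}\rangle\\
&\ge\tfrac12\|\Delta\xi\|^2+2\|H\|^2-\|H\|\|\Delta w\|\\
&\ge\tfrac12\|\Delta\xi\|^2-\tfrac18\|\Delta w\|^2.
\end{aligned}$$
Since $\frac14-\frac18-\frac1{32}\ge\frac1{16}$, inequality (7) follows. ∎

### B. Convergence and rates of Algorithm 1

For each agent we use two potentials,
$$V_k:=\Psi_k(x^*),\qquad P_k:=\Psi_k(x_k)-\tfrac12\big(\varphi(x_k)-\varphi(x^*)\big).$$
Monotonicity of $A$ gives $\langle s_k,x_k-x^*\rangle\ge0$. Since $\nabla\Psi_k=\nabla\varphi+s_k$, it follows that
$$\varphi(x_k)-\varphi(x^*)\le\Psi_k(x_k)-V_k,\qquad\text{and hence}\qquad P_k\ge\tfrac12\big(\Psi_k(x_k)+V_k\big). \tag{9}$$
By (3), (6), and (9),
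$$\|w_k-x^*\|+\|\xi_k-x^*\|+\|s_k-s^*\|\le c\sqrt{V_k},\qquad \|x_k-x^*\|+\sqrt{V_k}\le c\sqrt{P_k}. \tag{10}$$

**Proposition 1.** For every agent and all sufficiently large $k$,
$$(k+1)P_{k+1}\le kP_k+\tfrac12\big(\varphi(x^*)-\varphi(x_{k+1})\big)+c\,r_k(1+P_{k+1})+c\,k\varepsilon_k^2. \tag{11}$$

*Proof.* Let $d=w_{k+1}-x_k$, so that $x_{k+1}-x_k=\tau_kd$. Monotonicity of $A$ gives $\langle\frac{s_{k+1}}{k+1}-\frac{s_k}k,d\rangle\ge0$. Equivalently, $\langle s_{k+1}-s_k,d\rangle\ge\frac1{k+1}\langle s_{k+1},d\rangle$. Thus (7) at $x=x_k$ gives
$$\Psi_{k+1}(x_k)\le\Psi_k(x_k)-\frac{\langle s_{k+1},d\rangle}{k+1}-\frac{\omega_k^2}{16}+2\varepsilon_k^2. \tag{12}$$
Put
$$J:=\Psi_{k+1}(x_{k+1})-\Psi_{k+1}(x_k)=\varphi(x_{k+1})-\varphi(x_k)+\frac{\alpha_k}{k+1}\langle s_{k+1},d\rangle.$$
Then (12) becomes
$$P_{k+1}-P_k\le\frac J2-\frac{2-\alpha_k}{2(k+1)}\langle s_{k+1},d\rangle-\frac{\omega_k^2}{16}+2\varepsilon_k^2. \tag{13}$$

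Convexity of $\Psi_{k+1}$ gives $(1-\tau_k)J\le\tau_k\big(\Psi_{k+1}(w_{k+1})-\Psi_{k+1}(x_{k+1})\big)$. For $k\ge2$ we have $\frac{\alpha_k}k\le\frac{\tau_k}{1-\tau_k}\le\frac4k$. Hence, by (6) and (8),
$$\frac J2\le\frac ck(\omega_k^2+\varepsilon_k^2)-\frac{\alpha_k}{2k}\Psi_{k+1}(x_{k+1}). \tag{14}$$

Suppose $\alpha_k<2$. Then some agent voted 1, so $\|w_k-x_k\|\le r_k+E_k$ and $\|d\|\le r_k+\varepsilon_k+\omega_k$. Since $\|x_{k+1}-w_{k+1}\|\le\|d\|$, (6) and (8) give $\Psi_{k+1}(x_{k+1})\le c(r_k^2+\omega_k^2+\varepsilon_k^2)$. So, whether or not $\alpha_k=2$, (13) and (14) imply
$$P_{k+1}-P_k\le-\frac{\Psi_{k+1}(x_{k+1})}k+\frac ck(r_k^2+\omega_k^2+\varepsilon_k^2)+\frac{\|s_{k+1}\|}k(r_k+\omega_k+\varepsilon_k)-\frac{\omega_k^2}{16}+2\varepsilon_k^2.$$
By Young's inequality,
$$\frac{\|s_{k+1}\|}k(\omega_k+\varepsilon_k)\le\frac{\omega_k^2}{32}+\varepsilon_k^2+\frac{9\|s_{k+1}\|^2}{k^2}.$$
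For large $k$, the total coefficient of $\omega_k^2$ is therefore negative. Also $1/k\le r_k\le1$, and $\|s_{k+1}\|+\|s_{k+1}\|^2\le c(1+P_{k+1})$ by (10). Substituting $\Psi_{k+1}(x_{k+1})=P_{k+1}+\frac12(\varphi(x_{k+1})-\varphi(x^*))$ and multiplying by $k$ gives (11). ∎

**Theorem 1 (Monotone games over digraphs).** Under Assumptions 1–3, Algorithm 1 satisfies the following for every agent $i$.

(i) [Consensus] $\ \mathrm{sp}(\mathbf x_k)=O(k^{-p})$ and $\frac1{k+1}\|\mathbf y_k-v\mathbf 1^\top\mathbf y_k\|=O(k^{-p})$.

(ii) [Last-iterate residual] $\ \mathrm{res}(x_{i,k})=O(1/k)$.

(iii) [Selection] $\ x_{i,k}\to x^*$ and $w_{i,k}\to x^*$.

(iv) [Rate under an error bound] Suppose $\mathrm{dist}(x,X^*)\le\kappa_0\,\mathrm{res}(x)^\nu$ for some $\kappa_0,\nu>0$ and all $x\in X$ near $x^*$. Then
$$\|x_{i,k}-x^*\|^2+|f(x_{i,k})-f(x^*)|=O\big(k^{-\min\{\nu,b\}}\big).$$

*Proof.* We first show that $M_k:=1+\max\{P_{i,t}:1\le i\le m,\ 2\le t\le k\}$ is bounded. By (10) and Lipschitz continuity, $B_k\le ck\sqrt{M_{k+1}}$ for $k\ge4$. For large $k$ we have $\delta_k\le c_0k^{-p}$, so Lemma 1(i) gives
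$$E_{k+1}\le(1-\theta/2)E_k+c\,k^{1-p}\sqrt{M_{k+1}}.$$
Since $M_k\ge1$ is nondecreasing, unrolling this recursion yields
$$E_k\le\varepsilon_k\le c'k^{1-p}\sqrt{M_{k+1}}. \tag{15}$$
Now use $p\ge2$, $r_k\to0$, and the fact that $\varphi$ is bounded below. For a fixed $c'$ and all large $k$, (11) gives
$$(k+\tfrac12)P_{k+1}\le kP_k+c'+c'M_{k+1}/k.$$
Thus $P_{k+1}\le\max\{P_k,2c'\}+c'M_{k+1}/k^2$ for every agent. The sequence $M_k':=\max\{M_k,1+2c'\}$ therefore satisfies $(1-c'/k^2)M'_{k+1}\le M'_k$, and so it is bounded.

(i) By (15), $E_k=O(k^{1-p})$. Both bounds follow from the definition of $E_k$.

(ii) By (10), $s_k$ is bounded, and $\bar\gamma\,\mathrm{res}(x_k)\le\|s_k\|/k$.

(iii) The sequence $x_k$ is bounded, $s_k/k\to0$, and $A$ has closed graph. Hence $\mathrm{dist}(x_k,X^*)\to0$. Moreover,
$$\varphi(x^*)-\varphi(x_k)\le\varphi(\Pi_{X^*}x_k)-\varphi(x_k)\le c'\,\mathrm{dist}(x_k,X^*). \tag{16}$$
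Summing (11) and using $k\varepsilon_k^2=O(1/k)$, we obtain
$$P_k\le\frac{c'}k\sum_{t=1}^k\big(\mathrm{dist}(x_t,X^*)+t^{-b}\big)\longrightarrow0. \tag{17}$$
The claim follows from (10).

(iv) By (ii) and (iii), $\mathrm{dist}(x_k,X^*)=O(k^{-\nu})$. So (17) gives $P_k=O(k^{-\min\{\nu,b\}})$. Apply (9), (10), and (16). ∎

**Remark 2.** The variable $\mathbf y_k/(k+1)$ corresponds to the tracker of [1]. With $N_k=\lceil p\ln(k+1)/\ln(1/\rho)\rceil$, the consensus errors after $t$ communication rounds are $O((\ln t/t)^p)$, and the residual is $O(\ln t/t)$. The improvement over [1, Theorem 1] thus holds whether one counts evaluations or communications. The order $1/k$ in (ii) is that of the optimal centralized methods for finding an arbitrary equilibrium [13].

## III. Piecewise affine setting over directed networks

**Assumption 4.** The set $X$ is a polyhedron. For each $i$, the space $\mathbb R^n$ is a finite union of polyhedra on each of which $F_i$ is affine.

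This covers monotone linear complementarity problems and monotone linear-quadratic games with polyhedral constraints. It covers the Cournot game of [1, Section IV], with or without smoothing of the capacity constraints. Nothing further is assumed about $f$.

The idea is that the rescaled error $Y_k:=k(x_k-x^*)$ acts as a Lagrange multiplier for the equilibrium constraint. The next lemma describes the set of such multipliers.

**Lemma 3 (Local geometry).** Under Assumptions 1–4, there are $\epsilon_0\in(0,1]$, $\kappa>0$, and a cone $\mathcal K\subseteq\mathbb R^n\times\mathbb R^n$ with the following properties.

(i) $\mathcal K$ is the graph of a monotone operator. It contains $(x-x^*,a)$ whenever $a\in A(x)$ and $\|x-x^*\|,\|a\|\le\epsilon_0$.

(ii) The set $\mathcal Y:=\{Y:(Y,s^*)\in\mathcal K\}$ is nonempty and closed. If $(Y,s)\in\mathcal K$ and $\|s-s^*\|\le\epsilon_0$, then
$$\mathrm{dist}(Y,\mathcal Y)\le\kappa\|s-s^*\|,\qquad|\langle s-s^*,Y\rangle|\le\kappa\|s-s^*\|.$$

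(iii) There are positively homogeneous, $L_F$-Lipschitz maps $F_i'$ such that $F_i(x)=F_i(x^*)+F_i'(x-x^*)$ whenever $\|x-x^*\|\le\epsilon_0$.

*Proof.* (i) The graph of $N_X$ is a finite union of polyhedra, one for each face of $X$. Hence the graph of $A$ is also a finite union of polyhedra. Near $(x^*,0)$ it coincides with $(x^*,0)+\mathcal K$, where $\mathcal K$ is a finite union of polyhedral cones $\mathcal K_j$. Any two points of $\mathcal K$ can be scaled into this neighborhood by a common factor, so $\mathcal K$ is monotone.

(ii) The projection of each $\mathcal K_j$ onto the second factor is closed. Along any run covered by Theorem 1, (10) and (17) give $x_k\to x^*$ and $s_k\to s^*$. By (i), $(Y_k,s_k)\in\mathcal K$ for large $k$. So $s^*$ lies in one of these projections, and $\mathcal Y$ is a nonempty finite union of polyhedra.

The first bound follows as in [19]. Shrink $\epsilon_0$ so that every projection missing $s^*$ is at distance more than $\epsilon_0$ from $s^*$. Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Apply it to $\{Y':(Y',s^*)\in\mathcal K_j\}$ for each remaining $j$. This gives $\mathrm{dist}(Y,\mathcal Y)\le c\|s-s^*\|$.

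For the second bound, let $Y'$ be a point of $\mathcal Y$ nearest to $Y$. Every polyhedron is the sum of a polytope and a cone. Hence $Y'=Y^0+d$, where $\|Y^0\|\le c$ and both $Y^0$ and $Y^0+2d=2Y'-Y^0$ belong to $\mathcal Y$. Monotonicity against these two points gives
$$\langle s-s^*,Y^0\rangle\le\langle s-s^*,Y\rangle\le\langle s-s^*,\,2(Y-Y')+Y^0\rangle.$$
Since $\|Y-Y'\|\le c$, both bounds hold for large enough $\kappa$.

(iii) Every $x$ near $x^*$ lies in a piece of $F_i$ that contains $x^*$, so $F_i$ is affine on the segment $[x^*,x]$. Extend $d\mapsto F_i(x^*+d)-F_i(x^*)$ from small $d$ by homogeneity. ∎

Call an index $k\ge2$ *local* for an agent if $\|x_k-x^*\|$, $\|w_k-x^*\|$, $\|s_k-s^*\|$, and $\|s_k\|/k$ are all at most $\epsilon_0$. In that case $(Y_k,s_k)\in\mathcal K$. Put
$$e_k:=w_k-x^*,\qquad \hat s_k:=s_k-s^*,\qquad \sigma_k:=(\alpha_k-1)/k\in[0,1/k].$$
Step 6 of the algorithm then reads
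$$Y_{k+1}-Y_k=\alpha_ke_{k+1}-\sigma_kY_k. \tag{18}$$

**Proposition 2 (Contraction over a window).** Let Assumptions 1–4 hold and let $\ell:=1+\lceil\kappa L^2\rceil$. There is $\beta\in(0,1)$ such that, whenever $k,\dots,k+\ell$ are local for an agent,
$$V_{k+\ell}\le\beta V_k+c\sum_{t=k}^{k+\ell-1}(\varepsilon_t^2+\sigma_t^2).$$

*Proof.* Set $j=k+\ell$, and define $G,\Omega\ge0$ by
$$G^2=\sum_{t=k}^{j-1}(\varepsilon_t^2+\sigma_t^2),\qquad\Omega^2=G^2+\sum_{t=k}^{j-1}\omega_t^2.$$
By (18), $\|Y_{t+1}-Y_t\|\le3$ within the window. Lemma 3(ii) then gives
$$|\langle\hat s_t,Y_{t'}\rangle|\le(\kappa+3\ell)\|\hat s_t\|\qquad(k\le t,t'\le j). \tag{19}$$

*Step 1: $V_j\le c\,\Omega^2$.* For $k<t\le j$, (8) gives $\|e_t-e_j\|+\|w_t-\xi_t\|+\|\zeta_t\|\le c\,\Omega$. By (3),
$$\hat s_t=-\big(\nabla\varphi(w_t)-\nabla\varphi(x^*)\big)+\nabla h(w_t)-\nabla h(\xi_t)+\zeta_t.$$
Smoothness and strong convexity of $\varphi$ now imply, for $k<t\le j$,
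$$\|\hat s_t\|\le L\|e_j\|+c\,\Omega,\qquad-\langle\hat s_j,e_t\rangle\ge2\|e_j\|^2-c\,\Omega(\|e_j\|+\Omega). \tag{20}$$
Let $Y'\in\mathcal Y$ be nearest to $Y_{k+1}$. Monotonicity gives $\langle\hat s_j,Y_j-Y'\rangle\ge0$, so
$$-\langle\hat s_j,Y_j-Y_{k+1}\rangle\le\langle\hat s_j,Y_{k+1}-Y'\rangle\le\kappa\|\hat s_j\|\|\hat s_{k+1}\|.$$
Expand the left side into $\ell-1$ increments by (18). Using (19), (20), $\alpha_t\in[1,2]$, and $\sigma_t\le\Omega$, we obtain
$$2(\ell-1)\|e_j\|^2\le\kappa L^2\|e_j\|^2+c\,\Omega(\|e_j\|+\Omega).$$
The choice of $\ell$ yields $\|e_j\|\le c\,\Omega$. Consequently $\|\hat s_t\|\le c\,\Omega$ for $k<t\le j$. By (6), $V_j\le c_2\Omega^2$ for a constant $c_2>0$.

*Step 2: descent.* Monotonicity of $\mathcal K$ gives $\langle s_{t+1}-s_t,Y_{t+1}-Y_t\rangle\ge0$. By (18) and (19),
$$-\langle s_{t+1}-s_t,e_{t+1}\rangle\le\sigma_t|\langle\hat s_{t+1}-\hat s_t,Y_t\rangle|\le c\,\sigma_t(\|\hat s_t\|+\|\hat s_{t+1}\|).$$
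Insert this into (7) with $x=x^*$ and sum over $k\le t<j$. Since $\|\hat s_k\|\le c\sqrt{V_k}$,
$$V_j\le V_k-\tfrac1{16}\Omega^2+c\,G^2+c\,G\big(\Omega+\sqrt{V_k}\big).$$
With $\eta_0=1/(64c_2)$, Young's inequality gives $V_j\le(1+\eta_0)V_k-\frac1{32}\Omega^2+c\,G^2$. By Step 1, $\frac1{32}\Omega^2\ge2\eta_0V_j$. The claim follows with $\beta=(1+\eta_0)/(1+2\eta_0)$. ∎

**Theorem 2 (Piecewise affine games over digraphs).** Under Assumptions 1–4, there is $\chi\in(0,1)$ such that Algorithm 1 satisfies the following.

(i) [Geometric convergence] For every agent $i$, $\|w_{i,k}-x^*\|=O(\chi^k)$. Also $\|x_{i,k}-x^*\|=O(1/k)$.

(ii) [Geometric consensus] $\ \mathrm{sp}(\mathbf x_k)+\|\mathbf y_k-v\mathbf 1^\top\mathbf y_k\|=O(\chi^k)$.

(iii) [Bounded communication] There is $\bar N$, depending on the run, such that for every integer $N\ge\bar N$, parts (i) and (ii) remain true when $N_k$ is replaced by $\min\{N_k,N\}$.

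*Proof.* *Step 1: the votes settle.* By (10), (15), and (17), all large indices are local for every agent, and $\varepsilon_k=O(1/k)$. Since $\sigma_k\le1/k$, Proposition 2 gives $V_k=O(k^{-2})$. By (18), $\|Y_{k+1}\|\le\|Y_k\|+2\|e_{k+1}\|$, so $\|Y_k\|=O(\ln k)$. Hence
$$\|w_k-x_k\|=O(\ln k/k)=o(r_k).$$
Call $k$ *regular* if it is local for every agent and all votes at $k$ equal 1. We have shown that all large indices are regular.

*Step 2: the network errors become relative errors.* Let $U_k:=\max_i\sqrt{V_{i,k}}$ and $\bar U_k:=\max\{U_{k-2},U_{k-1},U_k\}$. At a regular index $t$ we have $\boldsymbol\alpha_t=\mathbf 1$, so $Y_{i,t+1}-Y_{i,t}=e_{i,t+1}$. Also $\|\tilde x_{i,t}-x^*\|\le\epsilon_0$ and $(t+1)(\tilde x_{i,t}-x^*)=Y_{i,t}+e_{i,t}$. Lemma 3(iii) gives
$$g_{i,t}=(t+1)F_i(x^*)+F_i'(Y_{i,t}+e_{i,t})+\lambda\nabla f_i(\xi_{i,t+1}).$$
The second difference removes the first term. So if $k-2,k-1,k$ are regular, Lipschitz continuity and (10) give $B_k=\|\Delta^2\mathbf g_k\|\le c\,\bar U_k$. By Lemma 1, for a constant $c_3$,
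$$\varepsilon_k\le c_3(E_k+\delta_k\bar U_k),\qquad E_{k+1}\le(1-\theta+c_3\delta_k)E_k+c_3\delta_k\bar U_k. \tag{21}$$
Suppose $k+1-\ell,\dots,k$ are regular and $k+1$ is local for every agent. After enlarging $c_3$, Proposition 2 gives
$$U_{k+1}\le\sqrt\beta\,U_{k+1-\ell}+c_3\max_{k+1-\ell\le t\le k}\varepsilon_t. \tag{22}$$

*Step 3: induction.* Choose $\chi\in(1-\theta,1)$ with $\chi^\ell>\sqrt\beta$. Then choose $\eta>0$, and afterwards $\bar\delta>0$, so that
$$\sqrt\beta+2c_3^2\eta\le\chi^\ell,\qquad\bar\delta\le\eta\chi^2,\qquad1-\theta+c_3\bar\delta+\frac{c_3\bar\delta}{\eta\chi^2}\le\chi.$$
Fix $k_1$ such that every $k\ge k_1$ is regular and has $\delta_k\le\bar\delta$. Take $K$ so large that
$$U_t\le K\chi^t,\qquad E_t\le\eta K\chi^t \tag{23}$$
for $2\le t\le k_1+\ell+1$.

Suppose (23) holds up to some $k\ge k_1+\ell+1$. The first bound in (21) gives $\varepsilon_t\le2c_3\eta K\chi^t$ for $k+1-\ell\le t\le k$. By (22),
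$$U_{k+1}\le(\sqrt\beta+2c_3^2\eta)K\chi^{k+1-\ell}\le K\chi^{k+1}.$$
The second bound in (21) gives $E_{k+1}\le\eta K\chi^{k+1}$. So (23) holds for all $t\ge2$. By (6) and (18), for $t\ge k_1$,
$$\|e_{i,t}\|\le\sqrt6K\chi^t,\qquad\|Y_{i,t}\|\le K':=\max_j\|Y_{j,k_1}\|+\frac{\sqrt6K}{1-\chi}. \tag{24}$$
This proves (i) and (ii).

*Step 4: capping the number of rounds.* Let $k_2\ge k_1+\ell+1$ be large, set $\bar N:=\max_{k\le k_2}N_k$, and let $N\ge\bar N$. The capped run agrees with the original through iteration $k_2$, and it has $\delta_k\le\bar\delta$ for all $k\ge k_1$.

The conclusions of Lemma 3 concern only the problem data. The proofs of Lemmas 1 and 2, of (10) and (12), and of Proposition 2 do not use the growth of $N_k$. Hence (21) and (22) apply to the capped run with the same constants. It remains to carry regularity through the induction.

Suppose $k\ge k_2$, the indices $k_1,\dots,k$ are regular, and (23) and (24) hold up to $k$. Below, $c'$ depends on $K$ and $K'$ but not on $k_2$ or $N$. For each agent, (6) and (21) give $\Psi_k(x_k)+2\varepsilon_k^2\le c'/k^2$.

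Put $\psi:=\Psi_{k+1}(x_k)$. By (3) and (6), $\|w_{k+1}-x_k\|\le c\sqrt\psi$ and $\|s_{k+1}\|\le c(1+\sqrt\psi)$. Thus (12) gives
$$\psi\le\frac{c'}{k^2}+\frac{c(1+\psi)}k,$$
so $\psi\le c'/k$ if $k_2$ is large. It follows that $w_{k+1}$, $\xi_{k+1}$, and $x_{k+1}$ lie within $c'/\sqrt k$ of $x^*$, and that $\|s_{k+1}-s^*\|\le c'/\sqrt k$. For large $k_2$, the index $k+1$ is therefore local for every agent.

Step 3 now extends (23) and (24) to $k+1$. Finally, for large $k_2$,
$$\|w_{k+1}-x_{k+1}\|\le\sqrt6K\chi^{k+1}+\frac{K'}{k+1}\le r_{k+1}.$$
So $k+1$ is regular, which proves (iii). ∎

**Remark 3.** The point $\Pi_X(w_{i,k})$ lies in $X$ and is at least as close to $x^*$ as $w_{i,k}$. With the schedule of Remark 2, accuracy $\epsilon$ costs $O(\ln\frac1\epsilon)$ evaluations and $O(\ln\frac1\epsilon\,\ln\ln\frac1\epsilon)$ communication rounds. With the cap in (iii), both counts are $O(\ln\frac1\epsilon)$. The hidden constants and $\bar N$ depend on the instance, and we do not estimate them.

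## IV. A separating example

Take $m=1$, $X=\mathbb R^2$, and
$$F(x)=(x^{(1)},0),\qquad f(x)=\tfrac12(x^{(1)}-1)^2+\tfrac12(x^{(2)})^2.$$
Then $X^*=\{0\}\times\mathbb R$, $x^*=0$, and Theorem 2 applies. Since $F$ vanishes on $X^*\ne X$, the VI is not weakly sharp, so the geometric rate of [4] does not apply. For one agent, IR-Push-Pull reduces to
$$x_{k+1}=x_k-\gamma_k\big(F(x_k)+\lambda_k\nabla f(x_k)\big). \tag{25}$$

**Proposition 3.** Let $\gamma_k,\lambda_k\ge0$ be any sequences with $\sup_k\gamma_k<\infty$ and $\gamma_k\lambda_k<1$. From $x_0=(0,1)$, iteration (25) satisfies $\sum_k\|x_k-x^*\|=\infty$. In particular, its error is not $O(k^{-1-\epsilon})$ for any $\epsilon>0$.

*Proof.* With $t_k=\gamma_k\lambda_k$, the iteration reads
$$x^{(1)}_{k+1}-(1-\gamma_k-t_k)x^{(1)}_k=t_k,\qquad x^{(2)}_{k+1}=(1-t_k)x^{(2)}_k.$$
If the errors were summable, the first identity would give $\sum_kt_k<\infty$. Then $x^{(2)}_k=\prod_{j<k}(1-t_j)$ would have a positive limit, a contradiction. ∎

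## V. Concluding remarks

Extrapolation lets a single regularized gradient tracking method select the optimal equilibrium with residual $O(1/k)$ in Lipschitz monotone games, and at a geometric rate in piecewise affine games. Its extra cost over IR-Push-Pull is several mixing rounds per iteration. We do not know whether one round suffices. We have also not treated the stochastic problem of [1, Section III], nor obtained a rate for the upper-level objective without an error bound.
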